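# Sobolev gradient iteration for reaction–diffusion problems with a dead core: oscillation and sharp error bounds for constant and harmonic stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Sobolev gradient iteration for the Dirichlet problem $-\Delta u+|u|^{\gamma-1}u=g$, $0<\gamma<1$, in at most three dimensions, when the solution has an interior dead core. The source is assumed to vanish on an interior Lipschitz subset and to lie between positive constants elsewhere. With suitable stepsizes of order $1/n$, the $H_0^1$ error is $O(n^{-\sigma})$ for every initial guess, where $\sigma=\frac{3+\gamma}{4(1-\gamma)}$. This exceeds by $1/4$ the order known for steepest descent with Hölder continuous gradients. For a nonempty open set of initial guesses the exponent is exact, and the iterates oscillate in the dead core with a profile that solves a sublinear Lane–Emden equation. A small constant stepsize $\alpha$ leaves a worst-case asymptotic error of exact order $\alpha^\sigma$.

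**Keywords.** Sobolev gradients, dead core, non-Lipschitz nonlinearity, order of convergence

## 1 Introduction

A reaction of order less than one can consume the reactant completely in part of the domain. This region is called the dead core, see [7]. The standard model is

$$-\Delta u+|u|^{\gamma-1}u=g\quad\text{in }\Omega,\qquad u_{|\partial\Omega}=0,\tag{1.1}$$

where $0<\gamma<1$. The Sobolev gradient method [13] is attractive for such problems, since each step needs one Poisson solve and no derivative of the reaction term.

Karátson [9] analysed this method for Hölder continuous monotone reactions. He obtained the bound $O(n^{-\gamma/(1+\gamma)})$ for the best of the first $n$ iterates. He also obtained local linear convergence when the solution and the iterates are strongly positive, which excludes dead cores. In [9] the rate $u^\gamma$ is extended to $u<0$ as an odd function, as in (1.1). For $g\ge0$ this choice has no effect on the solution. The iterates, however, need not be nonnegative. We therefore ask what the iteration does inside a dead core, and how fast it then converges.

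The best general bounds that we know come from strongly convex optimization with $\gamma$-Hölder gradients. Up to logarithms, Chen, Kelley and Wang [6] obtain the order $\frac{1+\gamma}{2(1-\gamma)}$ for the distance to the minimizer in steepest descent with a tuned fixed stepsize. Accelerated methods have the order $\frac{1+3\gamma}{2(1-\gamma)}$, see [6, 11]. Finite element errors for (1.1) are studied in [3, 14], and period-two orbits of gradient descent on smooth functions in finite dimensions are studied, e.g., in [5].

We show that the answer is governed by the exponent

$$\sigma:=\frac{3+\gamma}{4(1-\gamma)}=\frac{1+\gamma}{2(1-\gamma)}+\frac14 .$$

For the dead core problems of Assumptions 2.1–2.2 and the constant or harmonic stepsizes $\alpha_n$ in (4.2), we prove the following.

- For every initial guess, the error is at most $C\alpha_n^\sigma$ plus a transient of smaller order (Corollary 5.1).
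- If $\alpha_0$ is small, then for an open ball of initial guesses the iterates behave in the dead core $D$ like $(-1)^n\alpha_n^{1/(1-\gamma)}W$, where $W>0$ solves $-2\Delta W=\mathbf 1_DW^\gamma$ (Theorem 5.2).
- For these initial guesses the error exceeds $c\alpha_n^\sigma$ infinitely often (Theorem 5.3).

For $\gamma=1/2$, the order is $1/3$ in [9], $3/2$ for steepest descent in [6], and $7/4$ here. For $\gamma<1/5$ our order also exceeds the general one for accelerated methods. No regularity of the free boundary $\partial D$ is assumed.

The gain comes from the odd extension. Consecutive steps cancel each other inside the dead core, so the leading error is produced in a layer of width $\sqrt{\alpha_n}$ along $\partial D$. We work on the continuous level throughout.

## 2 The problem and its dead core

**Assumptions 2.1.**

(i) $\Omega\subset\mathbf R^d$ is a bounded Lipschitz domain and $d\le3$;

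(ii) $0<\gamma<1$ and $g\in L^2(\Omega)$.

We write $\langle u,v\rangle=\int_\Omega\nabla u\cdot\nabla v$ and $\|\cdot\|$ for the inner product and norm of $H_0^1(\Omega)$, and $G:=(-\Delta)^{-1}$, so that $\langle Gf,v\rangle=\int_\Omega fv$. Since $d\le 3$, the Sobolev embedding and [8, Theorem 8.16] give

$$\|Gf\|\le C\|f\|_{L^{6/5}},\qquad \|Gf\|_{L^\infty}\le C\|f\|_{L^2}.\tag{2.1}$$

Let

$$q(s):=|s|^{\gamma-1}s,\qquad Q(s):=\frac{|s|^{1+\gamma}}{1+\gamma},\qquad P(s,t):=Q(s+t)-Q(s)-q(s)t,\qquad\beta:=\frac2{1-\gamma}.$$

Thus $\beta\gamma=\beta-2$ and $2\sigma=\beta-\frac12$. We use the elementary inequalities

$$|q(s+t)-q(s)|\le2^{1-\gamma}|t|^\gamma,\qquad |q(s+t)-q(s)|\le C|t|(|s|+|t|)^{\gamma-1},\tag{2.2}$$

$$c\,t^2(|s|+|t|)^{\gamma-1}\le P(s,t)\le C\,t^2(|s|+|t|)^{\gamma-1}.\tag{2.3}$$

All these bounds increase with $|t|$.

Problem (1.1) has a unique weak solution $u^*$, see [9, Proposition 2.1]. It is continuous in $\Omega$. We set

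$$D:=\{x\in\Omega:u^*(x)=0\},\qquad N:=\Omega\setminus D,\qquad\Lambda(\varepsilon):=\int_N(|u^*|+\varepsilon)^{\gamma-1}.$$

Our sharp results concern the following class.

**Assumptions 2.2.**

(i) There is an open set $S$ with Lipschitz boundary and $\overline S\subset\Omega$ such that $g=0$ in $S$ and $g_0\le g\le g_1$ in $\Omega\setminus S$, with constants $g_0,g_1>0$;

(ii) $D$ has positive measure.

Under (i), the comparison principle gives $0\le u^*\le g_1^{1/\gamma}$. By interior regularity, $u^*\in C^1(\Omega)\cap C^2(S)$, and $u^*$ is smooth in $S\setminus D$.

**Example.** If $c_*^{1-\gamma}\beta(\beta+d-2)=1$, then $w_x(y):=c_*|y-x|^\beta$ solves $\Delta w=w^\gamma$. Let $c_*R^\beta=g_1^{1/\gamma}$. Comparison with $w_x$ gives $u^*(x)=0$ whenever $B(x,R)\subset S$. Hence (ii) holds if $S$ contains a ball of radius larger than $R$. In particular, it holds for any nonempty $S$ if $g_1$ is small.

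The next two propositions contain estimates of a known type, see Phillips [15] and Alt and Phillips [1]. The gradient bound uses a maximum principle argument as in Modica [10]. We include proofs of the versions that we need.

**Proposition 2.1** *Let Assumptions 2.1–2.2 hold. Then:*

(a) *$D$ is a compact subset of $S$, and $u^*\ge c\,\mathrm{dist}(\cdot,\partial\Omega\cup\partial S)^2$ in $\Omega\setminus S$.*

(b) *If $x\in\partial D$ and $\overline B(x,\rho)\subset S$, then $\max_{\overline B(x,\rho)}u^*\ge c_*\rho^\beta$.*

(c) *With $r:=\frac{3+\gamma}2$ and some $K_0>0$, we have $|\nabla u^*|^2\le2Q(u^*)+K_0(u^*)^r$ in $S$. In particular, $(u^*)^{1/\beta}$ is uniformly Lipschitz continuous on balls contained in $S$.*

PROOF. We write $u=u^*$.

(a) If $B(x,\rho)\subset\Omega\setminus\overline S$, then $c(\rho^2-|y-x|^2)$ is a subsolution in this ball for a small fixed $c>0$. This gives the lower bound. Suppose that $u(x)=0$ at some $x\in\partial S$. The complement of $S$ has positive lower density at $x$, hence $\int_{B(x,\rho)}\Delta u=\int_{B(x,\rho)}(u^\gamma-g)<0$ for all small $\rho$. The small spherical means of $u$ about $x$ are then negative, which is impossible. So $u>0$ in $\Omega\setminus S$.

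(b) If $x'$ is close to $x$ and $u(x')>0$, then by comparison $u\le w_{x'}$ cannot hold on all of $\partial B(x',\rho)$. Now let $x'\to x$.

(c) On $D$ we have $\nabla u=0$, $\nabla^2u\ge0$ and $\Delta u=0$, hence $\nabla^2u=0$. Let $x$ have small distance $\rho>0$ from $D$, and let $\mu$ be the maximum of $|\nabla^2u|$ within distance $2\rho$ of $D$. Then $|\nabla u(x)|\le\mu\rho$ and

$$0\le u\big(x-\nabla u(x)/\mu\big)\le u(x)-|\nabla u(x)|^2/(2\mu).$$

Thus $|\nabla u|^2=o(u)$ on approaching $D$.

Choose $K_0>0$ with $|\nabla u|^2\le K_0u^r$ on $\partial S$. Let $\psi(t):=t^r+\eta t$ with $\eta>0$, and suppose that

$$k:=\sup_{S\setminus D}\frac{|\nabla u|^2-2Q(u)}{\psi(u)}>K_0 .$$

By the behaviour near $D$ and on $\partial S$, the supremum is attained in $S\setminus D$. With $\Psi:=2Q+k\psi$, the function $|\nabla u|^2-\Psi(u)$ has a maximum equal to zero at that point. There $|\nabla u|^2=\Psi>0$ and $2\nabla^2u\,\nabla u=\Psi'\nabla u$, so $|\nabla^2u|^2\ge\Psi'^2/4$. Consequently

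$$\begin{aligned}0\ge\Delta\big(|\nabla u|^2-\Psi(u)\big)&\ge\tfrac12\Psi'^2-\Psi'q-(\Psi''-2q')\Psi\\&=k\,(q\psi'-2Q\psi'')+k^2\big(\tfrac12\psi'^2-\psi\psi''\big)\\&=k\eta u^\gamma+k^2\Big(r(2-r)\big(\tfrac12u^{2r-2}+\eta u^{r-1}\big)+\tfrac12\eta^2\Big)>0 .\end{aligned}$$

Hence $k\le K_0$, and we let $\eta\to0$. The last assertion follows from $|\nabla u|\le Cu^{1-1/\beta}$. ∎

**Proposition 2.2** *Under Assumptions 2.1–2.2, for all $t>0$,*

$$|\{0<u^*\le t\}|\le Ct^{(1-\gamma)/2},\qquad\Lambda(t)\le Ct^{-(1-\gamma)/2}.$$

PROOF. Let $u=u^*$, $t_0:=\frac12\min_{\partial S}u$, $\Psi(s):=2Q(s)+K_0s^r$ and $E(s):=\exp\int_s^{t_0}q/\Psi$. Since $q(s)/\Psi(s)\ge\frac{1+\gamma}{2s}\big(1-Cs^{(1-\gamma)/2}\big)$, we have $E(s)\ge cs^{-(1+\gamma)/2}$ for $0<s\le t_0$.

For $t<t_0$, let $\chi(s):=E(\max\{s,t\})-1$ if $s\le t_0$, and $\chi(s):=0$ otherwise. We test the equation with $\chi(u)\mathbf 1_S$. On $(t,t_0)$ we have $\chi'\le0$ and $\chi'\Psi+\chi q=-q$, so Proposition 2.1(c) gives

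$$0=\int_S\big(\chi'(u)|\nabla u|^2+\chi(u)u^\gamma\big)\ge E(t)\int_{S\cap\{u\le t\}}u^\gamma-\int_Su^\gamma .$$

Hence $|S\cap\{t/2<u\le t\}|\le Ct^{(1-\gamma)/2}$. Proposition 2.1(a) gives $|\{u\le t\}\setminus S|\le Ct^{1/2}$. Therefore $|\{t/2<u\le t\}|\le Ct^{(1-\gamma)/2}$, and this is trivial for $t\ge t_0$. Both assertions follow by summing over the levels $2^jt$, $j\in\mathbf Z$. ∎

Under Assumptions 2.1–2.2 we also consider the Lane–Emden problem

$$-2\Delta W=\mathbf 1_D\,W^\gamma,\quad W>0\quad\text{in }\Omega,\qquad W_{|\partial\Omega}=0.\tag{2.4}$$

The functional $\|w\|^2-\int_DQ(w)$ is even, coercive and weakly lower semicontinuous, and it takes negative values. It therefore has a nonnegative minimizer $W\ne0$, which we fix. This $W$ is bounded by (2.1), continuous in $\Omega$, and positive by the strong maximum principle. So it solves (2.4), and $c\le W\le C$ on $\overline S$. For uniqueness, which we do not need, see [4]. Testing (2.4) with $h^2/W$ for $h\in C_0^\infty(\Omega)$ and using density, we obtain

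$$\int_DW^{\gamma-1}h^2\le2\|h\|^2\qquad(\forall h\in H_0^1(\Omega)).\tag{2.5}$$

## 3 Two results on steepest descent in Hilbert space

Let $H$ be a real Hilbert space. All functionals in this section are Gateaux differentiable. The first observation is the model for the proof of Theorem 5.1. It uses oddness in the same way as the Zames–Falb multipliers of control theory [17].

**Proposition 3.1** *If $\phi:H\to\mathbf R$ is convex and even, $\alpha>0$ and $u_{n+1}=u_n-\alpha\phi'(u_n)$, then $\|u_n\|^2-\alpha\phi(u_n)$ is nonincreasing.*

PROOF. We have $\|u_{n+1}\|^2-\|u_n\|^2=\alpha\langle\phi'(u_n),-u_{n+1}-u_n\rangle\le\alpha\big(\phi(-u_{n+1})-\phi(u_n)\big)$. ∎

The second result bounds the last iterate when two slowly changing functionals alternate. It adapts the suffix averaging argument of Shamir and Zhang [16].

**Lemma 3.1** *Let $M\ge0$ be an integer, let $\Phi_0,\dots,\Phi_{2M+1}:H\to(0,\infty)$ be convex, and let $h_{j+1}=h_j-\Phi_j'(h_j)$. Let $\alpha,X>0$, $\alpha M\le1$ and $0<\delta\le1$. Assume that, for all indices concerned,*

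$$\|\Phi_j'\|^2\le C_0\Phi_j\ \text{ and }\ \Phi_{j+2}\le(1+C_0\alpha)\Phi_j\ \text{ on }H,\qquad\Phi_j(h_j)\le X,\qquad\|h_{j+1}-h_j\|\le\delta\sqrt X.$$

*Then, with $C$ depending only on $C_0$,*

$$\Phi_{2M+1}(h_{2M+1})\le C\Big(\Phi_0(0)+\Phi_1(0)+\frac{\|h_0\|^2}{M+1}+X\big(\alpha M+\delta\log(M+2)\big)\Big).$$

PROOF. Let $Y_m:=\Phi_{2m}(h_{2m})+\Phi_{2m+1}(h_{2m+1})$, and let $A_m$ be the mean of $Y_m,\dots,Y_M$. By convexity, for any $y\in H$,

$$2\big(\Phi_j(h_j)-\Phi_j(y)\big)\le\|h_j-y\|^2-\|h_{j+1}-y\|^2+\delta^2X .$$

Summing over $j=2m,\dots,2M+1$ gives

$$A_m\le\big(1+C\alpha(M-m)\big)\big(\Phi_{2m}(y)+\Phi_{2m+1}(y)\big)+\frac{\|h_{2m}-y\|^2}{2(M-m+1)}+\delta^2X.\tag{3.1}$$

The functionals $\sqrt{\Phi_j}$ are uniformly Lipschitz continuous, so $\Phi_{2m+1}(h_{2m})\le\Phi_{2m+1}(h_{2m+1})+C\delta X$. With $y=h_{2m}$ in (3.1), we obtain for $m<M$

$$(M-m)(A_{m+1}-A_m)=A_m-Y_m\le CX\big(\alpha(M-m)+\delta\big).$$

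Hence $Y_M=A_M\le A_0+CX(\alpha M+\delta\log(M+2))$. It remains to bound $A_0$ by (3.1) with $y=0$. ∎

## 4 The Sobolev gradient iteration

The Sobolev gradient of the energy of (1.1) is $F(u)=u+G(q(u)-g)$. Starting from $u_0\in H_0^1(\Omega)$, we let

$$u_{n+1}:=u_n-\alpha_nF(u_n),\tag{4.1}$$

with stepsizes

$$\frac1{\alpha_n}=\frac1{\alpha_0}+\kappa n,\qquad0<\alpha_0\le\frac12,\qquad0\le\kappa\le\frac{1-\gamma}4=\frac1{2\beta}.\tag{4.2}$$

These are constant if $\kappa=0$, and we call them harmonic if $\kappa>0$. From now on, the constants $c,C>0$ may depend on $\Omega,\gamma,g,\kappa$, but not on $n$, $\alpha_0$ or $u_0$.

With

$$e_n:=u_n-u^*,\qquad b_n:=q(u_n)-q(u^*),\qquad z_n:=\alpha_nGb_n,$$

the iteration becomes

$$e_{n+1}=(1-\alpha_n)e_n-z_n.\tag{4.3}$$

We also set

$$\varepsilon_n:=\alpha_n^{1/(1-\gamma)},\qquad\Pi_n:=\prod_{j<n}(1-\alpha_j).$$

Then $\varepsilon_n^2=\alpha_n^\beta$ and $\alpha_n\varepsilon_n^\gamma=\varepsilon_n$. If $\kappa>0$, then $\sum_{j<n}\alpha_j\ge\kappa^{-1}\log(\alpha_0/\alpha_n)$. Hence, for all $\kappa$ in (4.2),

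$$\Pi_n\le(\alpha_n/\alpha_0)^{2\beta}.\tag{4.4}$$

## 5 Convergence estimates

### 5.1 Power order convergence

Our first estimate holds for every source. Its main feature is that the integral $\Lambda$ omits the dead core.

**Theorem 5.1** *Let Assumptions 2.1 hold. For every $u_0\in H_0^1(\Omega)$, the iteration (4.1)–(4.2) satisfies*

$$\|e_n\|^2\le C\,\Pi_n\|e_0\|^2+C\,\varepsilon_n^2\big(1+\Lambda(\varepsilon_n)\big)\qquad(\forall n\ge0),$$

*where $C$ depends only on $\Omega$ and $\gamma$.*

PROOF. *Step 1: the size of the correction.* Let $A:=\langle z_n,e_n\rangle=\alpha_n\int_\Omega b_ne_n$. By (2.2), $|b_n|^{1+1/\gamma}\le Cb_ne_n$. Since $1+1/\gamma>2$, (2.1) and Young's inequality give

$$\|z_n\|^2+\|z_n\|_{L^\infty}^2\le C\alpha_n^2(A/\alpha_n)^{2\gamma/(1+\gamma)}\le A+C\varepsilon_n^2 .$$

Squaring (4.3) and using $2(1-\alpha_n)\ge1$, we obtain

$$\|e_{n+1}\|^2+\|z_n\|_{L^\infty}^2\le(1-\alpha_n)^2\|e_n\|^2+C\varepsilon_n^2.\tag{5.1}$$

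*Step 2: cancellation in the dead core.* Equation (4.3) also gives

$$\|e_{n+1}\|^2-(1-\alpha_n)^2\|e_n\|^2=\alpha_n\int_\Omega I_n,\qquad I_n:=-b_n\big(e_{n+1}+(1-\alpha_n)e_n\big).$$

On $D$ we have $b_n=q(e_n)$. As $Q$ is convex and even,

$$I_n=q(e_n)(-e_{n+1}-e_n)+\alpha_n|e_n|^{1+\gamma}\le Q(e_{n+1})-(1-2\alpha_n)Q(e_n)\qquad\text{on }D.$$

On $N$ we use

$$I_n=b_n\big(z_n-2(1-\alpha_n)e_n\big)\le|b_n|(\zeta-|e_n|),\qquad\zeta:=\max\{\varepsilon_n,\|z_n\|_{L^\infty}\}.$$

This is positive only where $|e_n|<\zeta$, so (2.2) yields $I_n\le C_1\zeta^2(|u^*|+\varepsilon_n)^{\gamma-1}$ on $N$.

Let $J(e):=\int_DQ(e)$ and

$$\mu_n:=\alpha_n\Lambda(\varepsilon_n)=\int_N\big(1+|u^*|/\varepsilon_n\big)^{\gamma-1}.$$

The sequence $\mu_n$ is nonincreasing and bounded by $|\Omega|$. We integrate the two bounds for $I_n$ and add $C_1\mu_n$ times (5.1). The terms with $\|z_n\|_{L^\infty}$ cancel, and we get

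$$\begin{aligned}\mathcal L_{n+1}&:=(1+C_1\mu_n)\|e_{n+1}\|^2-\alpha_nJ(e_{n+1})\\&\ \le(1+C_1\mu_n)(1-\alpha_n)^2\|e_n\|^2-\alpha_n(1-2\alpha_n)J(e_n)+C\mu_n\varepsilon_n^2.\end{aligned}\tag{5.2}$$

*Step 3: the recursion.* Parameters with index $-1$ are taken equal to those with index $0$; this defines $\mathcal L_0$. Young's inequality gives

$$\alpha J(e)\le C\alpha\|e\|^{1+\gamma}\le\tfrac14\|e\|^2+C\alpha^\beta\qquad(\alpha>0).\tag{5.3}$$

Let $R_n:=\varepsilon_n^2(1+\Lambda(\varepsilon_n))$. Since $\alpha_n\ge(1-\kappa\alpha_n)\alpha_{n-1}\ge(1-\alpha_n)\alpha_{n-1}$, (5.2) and (5.3) imply

$$\mathcal L_{n+1}\le(1-\alpha_n)\mathcal L_n-\tfrac{\alpha_n}2\|e_n\|^2+2\alpha_n^2J(e_n)+C\mu_n\varepsilon_n^2\le(1-\alpha_n)\mathcal L_n+C_2\alpha_nR_n .$$

Further, $R_n\ge(1-\kappa\alpha_n)^\beta R_{n-1}\ge(1-\frac{\alpha_n}2)R_{n-1}$, hence $(1-\frac{\alpha_n}2)R_n\ge(1-\alpha_n)R_{n-1}$. Therefore

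$$\mathcal L_{n+1}-2C_2R_n\le(1-\alpha_n)\big(\mathcal L_n-2C_2R_{n-1}\big).$$

It follows that $\mathcal L_n\le C\Pi_n\|e_0\|^2+CR_n$. Finally, (5.3) gives $\mathcal L_n\ge\frac34\|e_n\|^2-C\varepsilon_n^2$. ∎

Proposition 2.2 gives $\Lambda(\varepsilon_n)\le C\alpha_n^{-1/2}$. Together with (4.4), this yields

**Corollary 5.1** *Under Assumptions 2.1–2.2, for every $u_0\in H_0^1(\Omega)$,*

$$\|e_n\|\le C\,\Pi_n^{1/2}\|e_0\|+C\alpha_n^\sigma .$$

*In particular, $\|e_n\|=O(n^{-\sigma})$ for harmonic stepsizes.*

**Remark 5.1** For harmonic stepsizes, $\mu_n\to0$ by dominated convergence. Hence Theorem 5.1 gives $\|e_n\|=o\big(n^{-(1+\gamma)/(2(1-\gamma))}\big)$ for every $g\in L^2(\Omega)$, without Assumptions 2.2.

### 5.2 Oscillation in the dead core

**Theorem 5.2** *Let Assumptions 2.1–2.2 hold, and let $W$ be the function in (2.4). There is $\alpha^*>0$ with the following property. If*

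$$\alpha_0\le\alpha^*\qquad\text{and}\qquad\|u_0-u^*-\varepsilon_0W\|<\varepsilon_0\sqrt{\alpha_0},\tag{5.4}$$

*then the iteration (4.1)–(4.2) satisfies, for all $n\ge0$,*

$$\big\|\varepsilon_n^{-1}u_n-(-1)^nW\big\|_{L^{1+\gamma}(D)}+\big\|\varepsilon_n^{-\gamma}F(u_n)-2(-1)^nW\big\|+\big\|\varepsilon_n^{-1}z_n-2(-1)^nW\big\|_{L^\infty}\le C\alpha_n^{1/4}.$$

A linearization in $H_0^1(\Omega)$ does not suffice here. As Theorem 5.3 will show, $e_n$ can be much larger in that space than the oscillating term $\varepsilon_nW$. We control an energy instead.

#### 5.2.1 The rescaled iteration

Let

$$W_n:=(-1)^nW,\qquad U_n:=\frac{u^*}{\varepsilon_n},\qquad h_n:=\frac{e_n}{\varepsilon_n}-W_n,\qquad\theta_n:=\sqrt{\alpha_n},$$

and define

$$\lambda_n:=\frac{\varepsilon_n}{\varepsilon_{n+1}}=(1+\kappa\alpha_n)^{\beta/2},\qquad a_n:=1-\lambda_n(1-\alpha_n),\qquad k_n:=\frac{\lambda_n(1+\alpha_n)-1}{a_n}.$$

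Since $1\le\lambda_n\le e^{\alpha_n/4}$, we have $\frac12\le a_n/\alpha_n\le1$. Both $a_n/\alpha_n$ and $k_n$ extend to smooth functions of $\alpha_n\in[0,\frac12]$. Consider the convex functionals

$$\Phi_n(h):=\theta_n+\frac{a_n}2\|h+k_nW_n\|^2+\lambda_n\int_DP(W_n,h)+\lambda_n\int_NP(U_n,W_n+h).$$

Their gradients are

$$\Phi_n'(h)=a_n(h+k_nW_n)+\lambda_nGf_n(h),\qquad f_n(h):=q(U_n+W_n+h)-q(U_n)-\mathbf 1_Dq(W_n).$$

By homogeneity and (2.4),

$$z_n=\varepsilon_n\big(2W_n+Gf_n(h_n)\big).\tag{5.5}$$

Substituting this into (4.3) and dividing by $\varepsilon_{n+1}$, we find

$$h_{n+1}=h_n-\Phi_n'(h_n).\tag{5.6}$$

**Lemma 5.1** *Under Assumptions 2.1–2.2, for all $n\ge0$ and $h\in H_0^1(\Omega)$:*

(a) $\|f_n(h)\|_{L^2}^2\le C\Phi_n(h)$ *and* $\|f_n(h)\|_{L^{6/5}(N)}\le C\theta_n^{1/3}\Phi_n(h)^{1/2}$;

(b) $\|\Phi_n'(h)\|^2\le C\Phi_n(h)$ *and* $\Phi_n(0)\le C\theta_n$;

(c) $\Phi_{n+2}(h)\le(1+C\alpha_n)\Phi_n(h)$.

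PROOF. Let $f:=f_n(h)$, $v:=W_n+h$ and $\omega:=(1+U_n)^{\gamma-1}\le1$. By Proposition 2.2, $\int_N\omega=\mu_n\le C\theta_n$.

(a) We use (2.2)–(2.3). On $D$ we have $\omega=1$ and $W\ge c$, so $f^2\le CP(W_n,h)$. On $N$ we have $f^2\le C\omega P(U_n,v)$ where $|v|\ge1$, and $|f|\le C\omega$ where $|v|<1$. Hence $\int_\Omega f^2/\omega\le C\Phi_n(h)$. This gives the first bound. The second follows by Hölder's inequality, since $\|\omega^{1/2}\|_{L^3(N)}\le C\theta_n^{1/3}$.

(b) The first bound follows from (a) and (2.1), and the second from $P(U_n,W_n)\le C\omega$.

(c) Convexity of $P(s,\cdot)$ gives $P(\lambda s,t)=\lambda^{1+\gamma}P(s,t/\lambda)\le\lambda^\gamma P(s,t)$ for $\lambda\ge1$. Since $U_{n+2}=\lambda_n\lambda_{n+1}U_n$, $W_{n+2}=W_n$ and $\lambda_{n+2}\le\lambda_n$, the integral terms grow at most by a factor $1+C\alpha_n$. Next, $0\le\alpha_n-\alpha_{n+2}\le\alpha_n^2$ gives $a_{n+2}\le(1+C\alpha_n)a_n$ and $|k_{n+2}-k_n|\le C\alpha_n^2$. Hence

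$$\|h+k_{n+2}W_n\|^2\le(1+\alpha_n)\|h+k_nW_n\|^2+C\alpha_n^3 .$$

As $\theta_{n+2}\le\theta_n$ and $\alpha_n^3\le\alpha_n\theta_n$, the claim follows. ∎

#### 5.2.2 Stability of the oscillation

PROOF OF THEOREM 5.2. Write $X_j:=\Phi_j(h_j)$, $f_j:=f_j(h_j)$ and $p_j:=h_{j+1}-h_j$. We prove by induction that

$$X_j\le L\theta_j\qquad(\forall j\ge0)\tag{5.7}$$

for a large constant $L\ge1$. We choose $\alpha^*$ after $L$, so that $L\sqrt{\alpha^*}$ is as small as needed. The constants in Steps 1–3 do not depend on $L$.

*Step 1: preliminary bounds.* By Lemma 5.1(b), the functionals $\sqrt{\Phi_j}$ are uniformly Lipschitz continuous and $\|p_j\|^2\le CX_j$. Since $\|h_0\|<\theta_0$, this gives

$$X_0+X_1+\|h_0\|^2+\|h_1\|^2\le C\theta_0.\tag{5.8}$$

Thus (5.7) holds for $j\le1$ if $L$ is large. Also $\|e_0\|\le C\varepsilon_0$, so Corollary 5.1 and (4.4) give

$$\|h_j\|^2\le C/\theta_j\qquad(\forall j\ge0).\tag{5.9}$$

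Assume (5.7) for $j\le n$, where $n\ge1$. Put $\alpha:=\alpha_n$, $\theta:=\theta_n$ and $X:=L\theta\le1$. By Lemma 5.1(b),(c),

$$\sqrt{X_{n+1}}\le\sqrt{\Phi_{n+1}(h_{n-1})}+C\big(\|p_{n-1}\|+\|p_n\|\big)\le C\sqrt X .$$

All indices below are nonnegative. If $j\ge n-3/\alpha$, then $\alpha_j\le4\alpha$ by (4.2). Hence

$$X_j+\|p_j\|^2+\|f_j\|_{L^2}^2\le CX\qquad(n-3/\alpha\le j\le n+1).\tag{5.10}$$

*Step 2: a better bound for the increments.* We claim that

$$\|p_j\|\le CX^{1/2+1/9}\qquad(n-2/\alpha\le j\le n+1).\tag{5.11}$$

Let $y_j:=G(\mathbf 1_Df_j)$. In the range of (5.10), equation (5.6), Lemma 5.1(a) and (2.1) give

$$\|p_j+y_j\|\le\sqrt{2a_jX_j}+(\lambda_j-1)\|y_j\|+C\|f_j\|_{L^{6/5}(N)}\le CX^{5/6}.\tag{5.12}$$

Let $V:=\gamma\mathbf 1_DW^{\gamma-1}$. On $D$ this equals $q'(W_j)$ for both parities of $j$. For $j$ and $j+1$ in the range of (5.10), set

$$r_j:=\mathbf 1_D(f_{j+1}-f_j)-Vp_j,\qquad E_j:=\big\{x\in D:\max(|h_j|,|h_{j+1}|)>W/2\big\}.$$

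By (2.3), $|E_j|+\int_{D\setminus E_j}(h_j^2+h_{j+1}^2)\le CX$. On $D\setminus E_j$, Taylor's formula gives $|r_j|\le C(h_j^2+h_{j+1}^2)\le C$, hence $\int_{D\setminus E_j}|r_j|^{6/5}\le CX$. On $E_j$, Hölder's inequality and (5.10) give

$$\|r_j\|_{L^{6/5}(E_j)}\le|E_j|^{1/3}\|r_j\|_{L^2}\le CX^{5/6}.$$

Thus $\|Gr_j\|\le CX^{5/6}$.

The operator $Kh:=G(Vh)$ is self-adjoint on $H_0^1(\Omega)$, and $0\le K\le2\gamma I$ by (2.5). In particular, $\|I-K\|\le1$. Since $y_{j+1}=y_j+Kp_j+Gr_j$, (5.12) implies

$$\|y_{j+1}-(I-K)y_j\|\le CX^{5/6}.\tag{5.13}$$

Let $T:=\lceil X^{-2/9}\rceil$, so that $T\le1/\alpha$. For $\|w\|=1$ put $\tilde w:=(I-K)^Tw$. Using $V\ge c$ on $D$, the spectral theorem and $2\gamma<2$, we obtain

$$\langle(I-K)^Ty_j,w\rangle=\int_Df_j\tilde w\le C\sqrt X\,\langle K\tilde w,\tilde w\rangle^{1/2}\le C\sqrt X\max_{0\le t\le2\gamma}\sqrt t\,|1-t|^T\le C\sqrt{X/T}.$$

Now let $j$ be as in (5.11). If $j\ge T$, we iterate (5.13) from the index $j-T$ and get

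$$\|y_j\|\le C\sqrt{X/T}+CTX^{5/6}\le CX^{1/2+1/9}.$$

If $j<T$, the index $0$ lies in the range of (5.10), and we iterate from there. Since $|f_0|\le C|h_0|$ on $D$, we have $\|y_0\|\le C\theta_0\le CX$, and the same bound follows. With (5.12), this proves (5.11).

*Step 3: closing the induction.* Let

$$M:=\min\big\{\lfloor L^{-1/2}/\alpha\rfloor,\lfloor n/2\rfloor\big\},\qquad m:=n-2M.$$

Then $\|h_m\|^2/(M+1)\le C\sqrt L\,\theta$. Indeed, this follows from (5.9) if $M$ equals the first term of the minimum. Otherwise $m\le1$, and it follows from (5.8).

By Lemma 5.1, (5.10) and (5.11), Lemma 3.1 applies to $\Phi_m,\dots,\Phi_{n+1}$, with $CX$ in place of $X$ and with $\delta=CX^{1/9}$. It gives

$$X_{n+1}\le C\theta\Big(\sqrt L+L\,(L\theta)^{1/9}\log\frac1\alpha\Big).$$

We fix $L$ so large that $C\sqrt L\le L/4$. We then take $\alpha^*$ so small that $C(L\sqrt\alpha)^{1/9}\log(1/\alpha)\le1/4$ for all $\alpha\le\alpha^*$. This gives $X_{n+1}\le L\theta/2\le L\theta_{n+1}$, and (5.7) is proved.

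*Step 4: conclusion.* By (5.7) and (2.3), $\int_D\min\{h_n^2,|h_n|^{1+\gamma}\}\le C\theta_n$, hence $\|h_n\|_{L^{1+\gamma}(D)}\le C\alpha_n^{1/4}$. This bounds the first term in the theorem. Lemma 5.1(a) gives $\|f_n\|_{L^2}\le C\alpha_n^{1/4}$, so (5.5) and (2.1) bound the third term. For the second term we use

$$\varepsilon_n^{-\gamma}F(u_n)-2W_n=\alpha_n(h_n+W_n)+Gf_n$$

together with (5.9). ∎

### 5.3 Sharpness of the order

Near the free boundary, the oscillation averages out the infinite slope of $q$ at zero. We show that this forces an error of the size allowed by Corollary 5.1.

**Theorem 5.3** *Let Assumptions 2.1–2.2 hold. If $\alpha^*$ is small enough and (5.4) holds, then the iteration (4.1)–(4.2) satisfies*

$$\max_{n\le j\le n+2\lceil1/\alpha_n\rceil}\|e_j\|\ge c\,\alpha_n^\sigma\qquad(\forall n\ge0).$$

PROOF. Fix $n$. Write $\alpha:=\alpha_n$, $\varepsilon:=\varepsilon_n$ and $M:=\lceil1/\alpha\rceil$, and let $\mathcal E$ be the above maximum. For $n\le j\le n+2M$, the stepsize $\alpha_j$ is comparable to $\alpha$. Since $W\ge c$ on $S$, (4.3) and Theorem 5.2 give, for small $\alpha^*$,

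$$|e_j|+|e_{j+1}|\ge|z_j|\ge c\,\varepsilon\qquad\text{a.e. in }S.\tag{5.14}$$

*Step 1: pairs of points near the free boundary.* Let $\rho:=\delta\sqrt\alpha$ with a small constant $\delta>0$, so that $\rho^\beta=\delta^\beta\varepsilon$. Choose a maximal $4\rho$-separated set $x_1,\dots,x_\ell$ in $\partial D$. The balls $B_i:=B(x_i,2\rho)$ are disjoint, and they lie in $S$ if $\delta$ is small. The balls $B(x_i,4\rho)$ cover $\partial D$, and every line meeting $D$ meets $\partial D$. Projecting along a coordinate direction, we get $|D|\le C\ell\rho^{d-1}$. Therefore

$$m:=\ell\rho^d\ge c\rho .$$

By Proposition 2.1(b) there are vectors $\tau_i$ with $|\tau_i|\le\rho$ and $u^*(x_i+\tau_i)\ge c_*\rho^\beta$. Let $\nu\in(0,1)$ be small. For $x\in B(x_i,\nu\rho)$ put $x':=x+\tau_i$, $s:=u^*(x)$ and $s':=u^*(x')$. The Lipschitz continuity of $(u^*)^{1/\beta}$ gives

$$0\le s\le C(\nu\rho)^\beta,\qquad c\rho^\beta\le s'\le C\rho^\beta,$$

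with constants independent of $\nu$ and $\delta$. In particular, $s\le s'$.

By (2.2), $q(s'+t)-q(s+t)\le2^{1-\gamma}(s')^\gamma$ for every $t$. If $|t|\ge c\varepsilon/2$ and $\delta$ is small, the mean value theorem improves this bound to $C\varepsilon^{\gamma-1}s'\le C\delta^2(s')^\gamma$. By (5.14), the improved bound applies to at least one of $t=e_j(x)$ and $t=e_{j+1}(x)$. Hence

$$\sum_{k=j}^{j+1}\big(b_k(x)-b_k(x')\big)\ge\big(2-2^{1-\gamma}-C\delta^2\big)(s')^\gamma-2s^\gamma-2\sum_{k=j}^{j+1}|e_k(x')-e_k(x)|^\gamma .$$

We fix $\nu$ and $\delta$ so small that the first two terms on the right add up to at least $c\rho^{\beta\gamma}=c\rho^{\beta-2}$. Young's inequality then gives

$$\sum_{k=j}^{j+1}\big(b_k(x)-b_k(x')\big)\ge c\rho^{\beta-2}-C\rho^{-2}\sum_{k=j}^{j+1}|e_k(x')-e_k(x)|.\tag{5.15}$$

*Step 2: a test function.* Let

$$\varphi_i(x):=\Big(1-\frac{|x-x_i|}{\nu\rho}\Big)_+,\qquad\psi:=\sum_{i=1}^\ell\big(\varphi_i-\varphi_i(\cdot-\tau_i)\big).$$

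Then $\|\psi\|\le C\sqrt m/\rho$. Integrating along the segments $[x,x']\subset B_i$, we get

$$\sum_i\int\varphi_i(x)\,|e_k(x+\tau_i)-e_k(x)|\,dx\le\rho\sum_i\int_{B_i}|\nabla e_k|\le C\rho\sqrt m\,\mathcal E .$$

We multiply (5.15) by $\varphi_i$, integrate and sum over $i$. This gives

$$\int_\Omega(b_j+b_{j+1})\psi\ge c\rho^{\beta-2}m-C\rho^{-1}\sqrt m\,\mathcal E\qquad(n\le j<n+2M).\tag{5.16}$$

On the other hand, $Gb_j=\alpha_j^{-1}(e_j-e_{j+1})-e_j$ by (4.3). Summation by parts and (4.2) show that $\big\|\sum_{j=n}^{n+2M-1}Gb_j\big\|\le CM\mathcal E$. Averaging (5.16) over $j=n,n+2,\dots,n+2M-2$, we obtain $c\rho^{\beta-2}m\le C\rho^{-1}\sqrt m\,\mathcal E$. Hence

$$\mathcal E\ge c\rho^{\beta-1}\sqrt m\ge c\rho^{\beta-1/2}\ge c\,\alpha^\sigma.\qquad∎$$

**Corollary 5.2** *Let Assumptions 2.1–2.2 hold.*

(a) *For every sufficiently small constant stepsize $\alpha$,*

$$c\,\alpha^\sigma\le\sup_{u_0\in H_0^1(\Omega)}\ \limsup_{n\to\infty}\|u_n-u^*\|\le C\alpha^\sigma .$$

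(b) *For any harmonic stepsizes (4.2), $\limsup_{n\to\infty}n^\sigma\|u_n-u^*\|$ is finite for every $u_0\in H_0^1(\Omega)$, and it is positive for all $u_0$ in a nonempty open set.*

PROOF. Part (a) and the finiteness in (b) follow from Corollary 5.1 and Theorem 5.3.

For the rest of (b), choose an even $n_0$ with $\alpha_{n_0}\le\alpha^*$. The stepsizes from $n_0$ on are again of the form (4.2). So Theorems 5.2 and 5.3 apply whenever $u_{n_0}$ lies in the corresponding open ball (5.4).

Each map $u\mapsto u-\alpha_nF(u)$ is continuous. It is also onto. Indeed, for any $y\in H_0^1(\Omega)$ the functional

$$u\mapsto\frac{1-\alpha_n}2\|u\|^2-\alpha_n\int_\Omega\big(Q(u)-gu\big)-\langle y,u\rangle$$

is coercive and weakly lower semicontinuous, and any minimizer is mapped to $y$. Hence the initial guesses for which $u_{n_0}$ lies in the ball form a nonempty open set. ∎

### 5.4 Concluding remarks

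Along the oscillating sequences with harmonic stepsizes, Theorem 5.2 gives

$$\|F(u_n)\|\sim2\|W\|\,\alpha_n^{\gamma/(1-\gamma)}.$$

The order of the residual is thus smaller than that of the error by exactly $3/4$. The usual estimate $\|e_n\|\le\|F(u_n)\|$ therefore cannot detect the order $\sigma$, and a stopping test based on it is pessimistic.

The lower bounds concern the iteration (4.1)–(4.2) itself. They do not restrict other stepsize rules, or methods that regularize $q$ as in [3, 14] and then use acceleration [12]. They also cannot hold for all initial guesses, as $u_0=u^*$ shows. We do not know whether the profile $W$ appears for a generic initial guess. For normalized gradient descent on quadratic functions, generic alignment with the top eigenvector is proved in [2].

Finally, the cancellation in Theorem 5.1 relies on the oddness of $q$. The extension $\max\{u,0\}^\gamma$ gives the same solution for $g\ge0$ but a different iteration, and our results do not determine its order.
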